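# A Short Proof of the Structure of Optimal Storage Placement on a Feeder

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tang and Low described the placement of energy storage that minimizes energy loss on a single feeder in the linearized branch-flow model. They assume that all loads share a periodic shape with one peak and one valley, and that the storage budget is too small to flatten the loads. We give a short, elementary proof of their structural theorem and explicit solution under these assumptions. An identity for the Hardy operator expresses the loss and the budget as integrals against the same measure, which reduces optimality to an inequality for one storage device. The scaled optimal capacity turns out to be one monotone function, determined by the load shape, evaluated at an explicit rescaled position. The same argument covers discrete linear networks.**

## I. Introduction

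Storage reduces line losses by smoothing power flows, and the saving depends on where it is installed. Work on this planning problem is broadly of two kinds. The first computes placements by solving optimal power flow problems, e.g., [3]. The second seeks properties of the optimum: [4] identifies generator buses that need no storage, [5] studies the marginal value of storage at each location, and [6] relates the best site for one large battery to the network topology.

This paper is of the second kind, and concerns the results of Tang and Low [1] for a single feeder whose loads share a shape with one peak and one valley. They state that storage occupies a terminal segment of the feeder, that its scaled capacity grows towards the far end, and that each device follows a two-threshold schedule. The conference paper [1] prints no proofs. The closest other work is its journal version [2], which proves structural results on continuous trees. We have not had access to the full text of [2], so we make no line-by-line comparison with it, and we do not treat trees.

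We make two contributions. The first is a direct proof of Theorems 1–3 of [1]. The difficulty of the problem is that each line flow depends on all downstream devices. We replace the flows by resistance-weighted sums of *upstream* injections. In these variables the optimum is just a clipped multiple of the load shape, and expanding a square proves that it is optimal and unique. No existence theorem, multiplier theorem or discretization is needed. The second contribution is the formula (10) for the optimal capacity, from which its monotonicity in both position and budget can be read off.

The model and the form (3) of the solution are due to [1]. Two of our tools are also known. Lemma 1 is a weighted form of the equality $\|Hf\|_2=\|H^*f\|_2$ for the Hardy operator $Hf(x)=x^{-1}\int_0^x f$; see [7], [8]. Lemma 3 is the optimality test for peak shaving by one device, and is a periodic special case of the duality used for taut strings [9]. We prove both below. What we add is their use to decouple the placement problem.

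## II. Problem Formulation

### A. Network, Load and Storage Model

We follow [1], whose model is a continuous version of the linearized DistFlow equations [10]. The feeder is $[0,L]$, with the substation at $0$ and resistance $r(\xi)>0$ per unit length. Time runs over $\mathbb T=[0,T]$, whose endpoints are identified to form a circle. The background injection is $\alpha(\xi)p(t)+\beta(\xi)$, where $\alpha>0$, $p(0)=p(T)=0$ and $\int_{\mathbb T}p=0$. The functions $r,\alpha,\beta$ are integrable.

The device at $\xi$ has capacity $B(\xi)$ and state of charge $b(\xi,t)$. An operation is *cyclic* if $b(\xi,\cdot)$ is absolutely continuous on the circle and the schedule $u=\partial b/\partial t$ is integrable on $[0,L]\times\mathbb T$. The further requirement $u(\xi,0)=u(\xi,T)$ of [1] changes nothing, since the optimum below satisfies it.

### B. Optimal Placement and Sizing

The problem is to choose capacities and a cyclic operation that solve

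$$
\begin{aligned}
\min_{b,B}\quad&\int_{\mathbb T}\int_0^L r(\xi)\Big(\int_\xi^L\big(\alpha(\eta)p(t)+\beta(\eta)-u(\eta,t)\big)\,d\eta\Big)^2d\xi\,dt\\
\text{s.t.}\quad&0\le b(\xi,t)\le B(\xi),\qquad \int_0^LB(\xi)\,d\xi=B_{\rm tot}.
\end{aligned}\tag{1}
$$

Since $\alpha p-u$ has zero time average, $\beta$ only adds a constant to the objective. We therefore take $\beta=0$ and denote the objective by $J(u)$. We also put

$$R(\xi)=\int_0^\xi r,\qquad K(\xi)=\int_0^\xi R\alpha. \tag{2}$$

Both functions are absolutely continuous and strictly increasing.

## III. Optimal Solution

### A. Structural Properties and Explicit Solution

Let $c_m=\frac12\int_{\mathbb T}|p|$ and $B_m=c_m\int_0^L\alpha$. Our assumptions are those of [1], except that we do not need $p$ to be differentiable.

- C1: $p$ is continuous.
- C2: $p$ has exactly one local minimum, of value $p_{\min}$, and exactly one local maximum, of value $p_{\max}$.
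- C3: $0\le B_{\rm tot}<B_m$.

Thus $p$ is strictly monotone on each of the two arcs joining its extrema. It takes each value at most twice, and the sets $\{p>a\}$ and $\{p<a\}$ are arcs for $p_{\min}<a<p_{\max}$. Write $\Delta=p_{\max}-p_{\min}$.

**Theorem 1 (Structural properties).** *Under C1–C3, problem (1) has an optimal solution $(b^*,B^*)$, unique up to null sets, with schedule $u^*$. There are a location $\xi^*\in(0,L]$ and thresholds $\phi_\pm:[0,L]\to\mathbb R$ with the following properties.*

1. *$B^*=0$ on $[0,\xi^*]$. The ratio $B^*/\alpha$ is strictly increasing on $[\xi^*,L]$, and hence positive on $(\xi^*,L]$.*
2. *$u^*(\xi,t)$ is positive if $p(t)>\phi_+(\xi)$, negative if $p(t)<\phi_-(\xi)$, and zero otherwise.*
3. *The map $B_{\rm tot}\mapsto\xi^*$ is a continuous, strictly decreasing bijection from $[0,B_m)$ onto $(0,L]$.*
4. *For $\xi>\xi^*$, raising $B_{\rm tot}$ within $[0,B_m)$ strictly raises $B^*(\xi)$.*
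5. *$\phi_+$ is positive and strictly decreasing, and $\phi_-$ is negative and strictly increasing. Moreover $\phi_+(\xi^*)=p_{\max}$ and $\phi_-(\xi^*)=p_{\min}$.*

Let $\mathbb T_+(\xi)=\{t:p(t)>\phi_+(\xi)\}$ and $\mathbb T_-(\xi)=\{t:p(t)<\phi_-(\xi)\}$. For $\xi>\xi^*$, let $\delta(\xi)$ be the mean of $p$ over $\mathbb T_+(\xi)\cup\mathbb T_-(\xi)$.

**Theorem 2 (Optimal solution).** *Under C1–C3, $u^*$, $b^*$ and $B^*$ vanish for $\xi\le\xi^*$. For $\xi>\xi^*$,*

$$
\begin{gathered}
u^*(\xi,t)=\alpha(\xi)\big(p(t)-\delta(\xi)\big)\,\mathbf 1_{\mathbb T_+(\xi)\cup\mathbb T_-(\xi)}(t),\\
b^*(\xi,t)=\int_{\inf\mathbb T_+(\xi)}^t u^*(\xi,\tau)\,d\tau,\qquad
B^*(\xi)=\int_{\mathbb T_+(\xi)}u^*(\xi,t)\,dt,
\end{gathered}\tag{3}
$$

*and the thresholds satisfy*

$$\phi_+(\xi)-\phi_-(\xi)=\Delta\,\frac{K(\xi^*)}{K(\xi)},\qquad
\int_{\mathbb T}\big(p-\phi_+(\xi)\big)^+=\int_{\mathbb T}\big(\phi_-(\xi)-p\big)^+. \tag{4}$$

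The wording of [1, Theorem 1(1)] includes the point $\xi^*$ in its positivity claim. The formula in [1, Theorem 2] gives $B^*(\xi^*)=0$, however, and [1, Section III-B] uses positivity only for $\xi>\xi^*$. The value at this single point has no effect on (1).

### B. Discrete Linear Networks

Consider buses $0,\dots,N$, where line $(i-1,i)$ has resistance $r_i>0$ and bus $i\ge1$ injects $\alpha_ip(t)+\beta_i$ with $\alpha_i\ge0$. In (1), replace the integrals over position by sums, so that line $(i-1,i)$ carries $\sum_{j\ge i}(\alpha_jp+\beta_j-u_j)$. Call bus $i$ *active* if $\alpha_i>0$.

**Theorem 3 (Discrete linear network).** *Assume C1, C2 and $0<B_{\rm tot}<c_m\sum_i\alpha_i$. The optimum exists, is unique, and puts no storage at inactive buses. Among active buses:*

1. *There is a bus $i^*$ such that $B_i^*>0$ exactly when $i\ge i^*$. It is the last active bus for small $B_{\rm tot}$, and is nonincreasing in $B_{\rm tot}$.*
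2. *$B_i^*$ is nondecreasing in $B_{\rm tot}$, strictly so for $i\ge i^*$.*
3. *$B_i^*/\alpha_i$ is nondecreasing in $i$, strictly so for $i\ge i^*$.*

## IV. Proofs

### A. Rewriting the Loss and the Budget

Let $\nu$ be the measure on $(0,L]$ with density $r/R^2$ and an additional mass $1/R(L)$ at $L$. Then $\nu([\eta,L])=1/R(\eta)$ for every $\eta>0$.

**Lemma 1.** *If $x$ is integrable on $[0,L]$ and $X(\xi)=\int_0^\xi Rx$, then*

$$\int_0^Lx=\int X\,d\nu,\qquad \int_0^Lr(\xi)\Big(\int_\xi^Lx\Big)^2d\xi=\int X^2\,d\nu. \tag{5}$$

*Proof.* The first identity follows from Fubini's theorem and $R(\eta)\,\nu([\eta,L])=1$. In the second, write each square as a double integral of $x(\eta)x(\zeta)$ and integrate over $\xi$ first. The resulting kernels are

$$R(\min\{\eta,\zeta\})\qquad\text{and}\qquad \frac{R(\eta)R(\zeta)}{R(\max\{\eta,\zeta\})},$$

which are equal. They are bounded, so the integrals converge absolutely. ∎

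### B. Clipping the Load Shape

This subsection involves only $p$. For each $c\in[0,c_m)$ there are unique levels $\psi_+\in(0,p_{\max}]$ and $\psi_-\in[p_{\min},0)$ with

$$\int_{\mathbb T}(p-\psi_+)^+=\int_{\mathbb T}(\psi_--p)^+=c. \tag{6}$$

As $c$ increases from $0$ to $c_m$, they move continuously and strictly monotonically from $p_{\max}$ and $p_{\min}$ to $0$. We can therefore use

$$s=\frac{\Delta}{\psi_+-\psi_-}\in[1,\infty)$$

as the parameter in place of $c$. For $0\le s<1$, set $\psi_+=(2-s)p_{\max}$ and $\psi_-=(2-s)p_{\min}$. This keeps the levels continuous and strictly monotone.

Let $y_s$ be $p$ clipped to the interval $[\psi_-(s),\psi_+(s)]$. Let $E_+(s)=\{p>\psi_+(s)\}$ and $E_-(s)=\{p<\psi_-(s)\}$, with lengths $m_\pm(s)$. These sets are empty for $s\le1$. For $s>1$ they are disjoint arcs that grow strictly with $s$, and their lengths are continuous in $s$ because the level sets of $p$ are finite.

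For $s>1$, let $d(s)$ be the mean of $p$ over $E_+\cup E_-$. By (6), $\int_{E_\pm}p=m_\pm\psi_\pm\pm c$, so

$$d=\frac{m_+\psi_++m_-\psi_-}{m_++m_-}\in(\psi_-,\psi_+). \tag{7}$$

Define

$$v_s=(p-d(s))\,\mathbf 1_{E_+(s)\cup E_-(s)},\qquad g(s)=\int_{E_+(s)}v_s=-\int_{E_-(s)}v_s, \tag{8}$$

and put $v_s=0$ and $g(s)=0$ for $s\le1$. By (7), $v_s$ is positive on $E_+(s)$ and negative on $E_-(s)$, and $|v_s|\le\Delta$.

**Lemma 2.** *(a) The function $g$ is continuous, is strictly increasing on $[1,\infty)$, and tends to $c_m$ at infinity.*

*(b) For all $s\ge0$ and $t\in\mathbb T$,*

$$\int_0^sv_\sigma(t)\,d\sigma=s\big(p(t)-y_s(t)\big). \tag{9}$$

*Proof.* (a) For $s>1$ we have $g=c+m_+(\psi_+-d)>0$. This expression is continuous. It tends to $0$ as $s\downarrow1$, since $c,m_+\to0$, and to $c_m$ as $s\to\infty$, since $\psi_\pm,d\to0$.

Let $1<\sigma<s$. If $d(s)\le d(\sigma)$, then

$$g(s)=\int_{E_+(s)}(p-d(s))>\int_{E_+(\sigma)}(p-d(s))\ge g(\sigma).$$

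If $d(s)>d(\sigma)$, argue in the same way with the integral of $d-p$ over $E_-$.

(b) By (6), $dc/d\psi_+=-m_+$ and $dc/d\psi_-=m_-$. These derivatives are continuous and nonzero for $c>0$. Hence $\psi_\pm$ and $s$ are $C^1$ functions of $c\in(0,c_m)$, with $ds/dc>0$. So $\psi_\pm$ are $C^1$ functions of $s>1$, and

$$m_+\psi_+'+m_-\psi_-'=0.$$

Since $s\psi_+-s\psi_-=\Delta$, the derivatives $(s\psi_+)'$ and $(s\psi_-)'$ are equal. Averaging them with weights $m_+$ and $m_-$ and using (7) gives

$$(s\psi_+)'=(s\psi_-)'=d.$$

Now fix $t$ with $p(t)>0$, and let $s_0\ge1$ satisfy $\psi_+(s_0)=p(t)$. Both sides of (9) are continuous in $s$ and vanish for $s\le s_0$. For $s>s_0$ the right side is $sp(t)-s\psi_+(s)$, whose derivative is $p(t)-d(s)=v_s(t)$. This proves (9). The case $p(t)<0$ is symmetric, and both sides vanish when $p(t)=0$. ∎

**Lemma 3.** *Let $0\le\sigma\le s$. If $w$ is absolutely continuous on the circle and $0\le w\le B$ for a constant $B$, then*

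$$s\int_{\mathbb T}y_s\,\dot w\le\Delta B,\qquad\text{while}\qquad s\int_{\mathbb T}y_s\,v_\sigma=\Delta\,g(\sigma).$$

*Proof.* Let $a_-$ and $a_+$ be the minimum and maximum of $y_s$. Then $s(a_+-a_-)=\Delta\min\{s,1\}$, and

$$y_s=a_-+\int_{a_-}^{a_+}\mathbf 1_{\{p>a\}}\,da.$$

The integral of $\dot w$ over $\mathbb T$ is zero. Its integral over the arc $\{p>a\}$ is a difference of two values of $w$, and so is at most $B$. This proves the inequality.

The equality is trivial for $\sigma\le1$. For $\sigma>1$, we have $y_s=\psi_\pm(s)$ on $E_\pm(\sigma)\subseteq E_\pm(s)$. By (8), the left side is $s(\psi_+(s)-\psi_-(s))\,g(\sigma)=\Delta g(\sigma)$. ∎

### C. Proof of Theorems 1 and 2

*Construction.* For $\xi^*\in(0,L]$, put $\kappa=K(\xi^*)$ and $s(\xi)=K(\xi)/\kappa$, and define

$$B^*(\xi)=\alpha(\xi)\,g\!\left(\frac{K(\xi)}{K(\xi^*)}\right),\qquad u^*(\xi,t)=\alpha(\xi)\,v_{s(\xi)}(t),\qquad \phi_\pm(\xi)=\psi_\pm(s(\xi)). \tag{10}$$

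By Lemma 2(a) and dominated convergence, $\int_0^LB^*$ is continuous and strictly decreasing in $\xi^*$. It equals $0$ at $\xi^*=L$ and tends to $B_m$ as $\xi^*\downarrow0$. So exactly one $\xi^*$ meets the budget, and property 3 holds.

The function $s(\xi)$ is strictly increasing with $s(\xi^*)=1$, and for $\xi>0$ it grows strictly when $\xi^*$ decreases. Hence properties 1 and 4 follow from Lemma 2(a). Property 2 follows from the signs of $v_s$, and property 5 from the monotonicity of $\psi_\pm$.

Define $b^*$ by (3) for $\xi>\xi^*$, and by $b^*=0$ otherwise. The rest of (3), and (4), hold by construction. By (8), $b^*(\xi,\cdot)$ rises from $0$ to $B^*(\xi)$ on the arc $\mathbb T_+(\xi)$, returns to $0$ on the arc $\mathbb T_-(\xi)$, and is constant in between. Thus $(b^*,B^*)$ is feasible.

*Optimality.* Let $(b,B)$ be any feasible pair, with schedule $u$. Put

$$Y(\xi,t)=\int_0^\xi R(\eta)\big(\alpha(\eta)p(t)-u(\eta,t)\big)\,d\eta,$$

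and define $Y^*$ from $u^*$ in the same way. By Lemma 1, $J(u)=\iint Y^2\,dt\,d\nu$. The substitution $\sigma=s(\eta)$, for which $R\alpha\,d\eta=\kappa\,d\sigma$, together with (9) gives

$$Y^*(\xi,t)=\kappa\,s(\xi)\,y_{s(\xi)}(t). \tag{11}$$

Lemma 3, with $w=b(\eta,\cdot)$ and $\sigma=s(\eta)$, now shows that for $\eta\le\xi$,

$$\int_{\mathbb T}Y^*(\xi,t)\big(u^*(\eta,t)-u(\eta,t)\big)\,dt\ \ge\ \kappa\Delta\,\big(B^*(\eta)-B(\eta)\big). \tag{12}$$

Multiply by $R(\eta)$, integrate over $\eta\in[0,\xi]$, and then integrate over $\xi$ against $\nu$. The first identity in (5) yields

$$\iint Y^*(Y-Y^*)\,dt\,d\nu\ \ge\ \kappa\Delta\int_0^L(B^*-B)=0.$$

These integrals converge absolutely, since $Y^*$ is bounded and (5) applies to $|u^*-u|$. Expanding the square in $J(u)$, we obtain

$$J(u)\ \ge\ J(u^*)+\iint(Y-Y^*)^2\,dt\,d\nu. \tag{13}$$

As $J(u^*)$ is finite, $(b^*,B^*)$ is optimal.

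*Uniqueness.* If $(b,B)$ is also optimal, then (13) gives $Y=Y^*$ almost everywhere. Differentiating in $\xi$ gives $u=u^*$ almost everywhere. So for almost every $\xi$ we have $b(\xi,\cdot)=b^*(\xi,\cdot)+e(\xi)$ for a constant $e(\xi)$. Since $b^*(\xi,\cdot)$ attains both $0$ and $B^*(\xi)$, feasibility gives $e\ge0$ and $B\ge B^*+e$. The two budgets are equal, so $e=0$ and $B=B^*$ almost everywhere. ∎

### D. Proof of Theorem 3

Put $R_i=\sum_{j\le i}r_j$ and $K_i=\sum_{j\le i}R_j\alpha_j$, with $K_0=0$. Lemma 1 and its proof hold for sums when $\nu$ has mass $1/R_i-1/R_{i+1}$ at each $1\le i<N$ and mass $1/R_N$ at $N$.

For $\kappa\in(0,K_N]$, let $s_i=K_i/\kappa$, and replace (10) by its average over $[s_{i-1},s_i]$:

$$B_i^*=\alpha_i\int_0^1g(\sigma_{i,\theta})\,d\theta,\qquad u_i^*=\alpha_i\int_0^1v_{\sigma_{i,\theta}}\,d\theta,\qquad \sigma_{i,\theta}=\frac{K_{i-1}+\theta R_i\alpha_i}{\kappa}.$$

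By Lemma 2(a), $\sum_iB_i^*$ decreases continuously and strictly from $c_m\sum_i\alpha_i$ to $0$ as $\kappa$ runs over $(0,K_N]$. The budget therefore determines $\kappa$, and $\kappa\to K_N$ as $B_{\rm tot}\to0$. Also $B_i^*>0$ exactly when $\alpha_i>0$ and $K_i>\kappa$. These facts and the monotonicity of $g$ give properties 1–3.

The schedule $u_i^*$ is nonnegative on $E_+(s_i)$ and nonpositive on $E_-(s_i)$, with integrals $\pm B_i^*$ over these arcs, and it vanishes elsewhere. It is therefore feasible, as before. By (9),

$$\sum_{j\le i}R_j(\alpha_jp-u_j^*)=\kappa\,s_i\,y_{s_i},$$

which is (11). Since $\sigma_{j,\theta}\le s_i$ for $j\le i$, Lemma 3 averaged over $\theta$ gives (12). The derivations of (13) and of uniqueness then apply with sums in place of integrals. ∎

## V. Conclusion

We have proved the structural results and the explicit solution of [1] for a linear network whose loads share a shape with one peak and one valley. Once the loss is written as in (5), the problem reduces to clipping that shape at two levels. The network affects the scaled optimal capacity only through the ratio $K(\xi)/K(\xi^*)$.

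Two questions remain outside this argument. Lemma 1 uses the linear order of the feeder, and an analogue for trees might shorten the analysis of radial networks. For shapes with several peaks, the taut string is a natural candidate to replace clipping.
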